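\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Ageing under monotonicity alone: minimax theory for\\ Weibull and lognormal survival regression in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weibull survival networks are built on the prior knowledge that survival is monotone in certain covariates. We determine what this knowledge, with no smoothness and no restriction on network size, reveals about the shape parameter $\beta$ that governs ageing. With $d$ monotone covariates and right-censored data, $\beta$ can be estimated at rate $n^{-1/2}$ for every $d$, and we find the exact asymptotic minimax variance. It is the classical efficiency bound if and only if $d\le3$. For $d\ge4$ and uncensored data, the minimax variance for $\log\beta$ is $1/\sum_{j\ge\lceil d/2\rceil}j^{-2}$. The result extends to all regular log-location-scale laws with analytic density except the lognormal, for which the problem is to estimate the noise variance in multivariate isotonic regression. There the parametric rate is lost from $d=4$ onwards, and the minimax rate is $n^{-(3d+4)/(d+2)^2}$ up to logarithmic factors. Both results come from a competition between two scales: the height of the smallest detectable jump of a monotone function, and the thickness of the layer in which that jump can hide noise.
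\end{abstract}

\section{Introduction}

In reliability studies, experts can seldom say how a lifetime $T$ depends on operating conditions $X$, but they often know the direction of each effect. Rives, Lopez and Bousquet \cite{wtnn} built their Weibull-tailored neural networks (WTNN) on this kind of knowledge. They consider the model
\begin{equation}\label{eq:weibull}
\Pp(T>t\mid X=x)=\exp\bigl\{-(t/\eta(x))^{\beta(x)}\bigr\},
\end{equation}
require survival to be monotone in selected covariates, and state a central limit theorem with inverse Fisher covariance when the truth is an identifiable network. The network, however, is chosen by the analyst. What the experts supply is the Weibull form and the monotonicity. One would like to know which conclusions rest on these two assumptions alone, and in particular how well they determine the shape $\beta$, which says whether and how fast the equipment ages.

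Standard semiparametric theory does not settle this. Efficient estimation is understood when the monotone nuisance is univariate or additive \cite{huang,cheng}. For a bounded function monotone in $d\ge2$ variables, the minimax squared error is $n^{-1/d}$ up to logarithms \cite{hwcs}, so the usual requirement of an $o(n^{-1/4})$ nuisance error fails. Unresolved variation of $\eta$ then acts as a frailty, and frailty is known to be confounded with the Weibull shape \cite{ishwaran}. The Gaussian version of the question is the estimation of the noise variance in isotonic regression. It was studied for $d=1$ in \cite{mw} and is an input to the confidence intervals of \cite{dhz}. To our knowledge, its minimax rate was not known for any $d\ge3$.

Two lines of work come closest. The first makes estimating equations insensitive to a nuisance to higher order \cite{robins08,msz}. In likelihood models this is done by projecting the score off the Bhattacharyya functions \cite{bhatta,wl}. Bonhomme, Jochmans and Weidner \cite{bjw} show that a projection of order $k$ gives root-$n$ inference when the nuisance error is $o(n^{-1/(2k+2)})$. Gaussian noise is a known obstruction to such constructions \cite{msz,jms}, and the variance cost of second-order orthogonality is studied in \cite{et}. These results do not say which order monotonicity makes necessary, or whether another kind of estimator could do better. The second line concerns variance estimation under a H\"older mean and a random design \cite{robins08,shen,dobriban,al}. For smoothness $s\le1$ the minimax rate is $n^{-1/2}\vee n^{-4s/(d+4s)}$ \cite{al}. Bounded monotone functions have smoothness $1/2$ in $L^2$, which suggests the rate $n^{-2/(d+2)}$ and a loss of the parametric rate from $d=3$. Both suggestions turn out to be wrong.

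This article makes two main contributions.

The first is the exact asymptotic minimax risk for the Weibull shape, in every dimension and under censoring (Theorem~\ref{th:exact}). It is governed by the Bhattacharyya information of order
\begin{equation}\label{eq:kd}
k_d=\min\Bigl\{k\ge1:\ \frac1d+\frac{k}{d+2}>\frac12\Bigr\}
=\begin{cases}1,& d\le3,\\ \lceil d/2\rceil,& d\ge4.\end{cases}
\end{equation}
The lower bound holds for all estimators, and an explicit estimator attains it uniformly over the monotone class. Dimension thus leaves the rate intact. It multiplies the variance by a factor of order $d$ without censoring, and of order $d^2$ when missions have bounded length (Corollary~\ref{cor:weibull}).

The second concerns the lognormal law, the only one in our class that escapes Theorem~\ref{th:exact}. For $d\ge4$, the minimax rate for the noise variance in isotonic regression is $n^{-(3d+4)/(d+2)^2}$ up to logarithms (Theorem~\ref{th:rate}). This rate is attainable without knowing the noise law.

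The paper is structured as follows. Section~\ref{sec:data} introduces the observations. Section~\ref{sec:model} states the results and defines the estimators. Section~\ref{sec:num} tabulates the bounds, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Notations and data}\label{sec:data}

\paragraph{Mission durations.} We observe $n$ independent copies of $(X,V)$, where
\[
V=(Y,Z,\delta),\qquad Z=\min(T,Y),\qquad \delta=\1\{T\le Y\}.
\]
As in \cite{wtnn}, $Y$ is the time allotted to the mission. We assume that it is recorded and independent of $(X,T)$. Its law $G$ is unknown and is carried by $[y_0,\infty]$ for a known $y_0>0$. Uncensored data correspond to $Y=\infty$.

\paragraph{Covariate description.} The vector $X$ has an unknown density $f$ on $[0,1]^d$, with $A^{-1}\le f\le A$ for a fixed $A\geq1$. No smoothness of $f$ is required. The dimension $d$ is fixed, and $x\preceq x'$ denotes the coordinatewise order.

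\paragraph{Lifetime laws.} We embed \eqref{eq:weibull} in the log-location-scale family
\[
\log T=\mu(X)+\sigma(X)W,
\]
where $W$ is independent of $X$, with a known positive density $\varphi$ and survival function $\bar\Phi$. The Weibull model has $\bar\Phi(w)=\exp(-e^w)$, $\mu=\log\eta$ and $\sigma=1/\beta$. Logistic and Gaussian $W$ give the log-logistic and lognormal models.

\paragraph{Conventions.} The letter $C$ denotes constants that do not depend on $n$, and $\cN$ is a standard normal variable. A limit holds \emph{uniformly} on a set of laws if it holds along every sequence of laws in that set. A \emph{loss} $\Lambda$ is a bounded, continuous, even function $\R\to\R_+$ that is nondecreasing on $\R_+$.

\section{Modeling and estimation}\label{sec:model}

\subsection{Isotonic consistency with the survival law}

We take Assumption~1 of \cite{wtnn} with all $d$ covariates ordered, and orient them so that larger values are more favorable.

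\begin{assumption}[Monotone survival]\label{as:mono}
If $x\preceq x'$, then $\Pp(T>t\mid X=x)\le\Pp(T>t\mid X=x')$ for all $t>0$.
\end{assumption}

Proposition~1 of \cite{wtnn} derives a monotonicity constraint on $\beta$ from this assumption. The familiar fact that survival curves with different shapes cross gives more.

\begin{proposition}[Common shape]\label{pr:shape}
Assumption~\ref{as:mono} holds if and only if $\sigma$ is constant and $\mu$ is nondecreasing for $\preceq$.
\end{proposition}

Fix a known compact rectangle $K\subset\R\times(0,\infty)$ with nonempty interior. The model $\cP$ consists of all $P=(\mu,\sigma,f,G)$ as above such that $\mu$ is nondecreasing, $\sigma$ is constant, and
\[
\xi(x):=(\mu(x),\sigma)\in K\quad\text{for all }x.
\]
We call $P_0=(\mu_0,\sigma_0,f,G)$ \emph{regular} if $\xi_0$ takes its values in a compact subset of the interior of $K$ and $\mu_0(x)-\lambda_0\sum_lx_l$ is nondecreasing for some $\lambda_0>0$. Lower bounds will hold on the shrinking neighborhoods
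\[
\cP_n(P_0)=\bigl\{(\mu,\sigma,f,G)\in\cP:\ \|\mu-\mu_0\|_\infty+|\sigma-\sigma_0|\le n^{-1/(d+2)}\bigr\},
\]
in which $f$ and $G$ are those of $P_0$.

\subsection{Likelihood-based information}

For $u=(u_\mu,u_\sigma)$ and $w=(\log Z-u_\mu)/u_\sigma$, the likelihood of one record is, up to a factor free of $u$,
\[
p(V;u)=\{\varphi(w)/u_\sigma\}^{\delta}\,\bar\Phi(w)^{1-\delta}.
\]
We write $\E_u$ for the corresponding expectation.

\begin{assumption}[Regular lifetime law]\label{as:reg}
The density $\varphi$ is real-analytic. For every compact $K'\subset\R\times(0,\infty)$ and every $j\ge1$, the variable
$\mathcal A_j(V)=1+\sup_{u\in K'}\max_{1\le|\nu|\le j}|\partial_u^\nu\log p(V;u)|$
has moments of every order under $\E_u$, bounded uniformly in $u\in K'$ and $G$.
\end{assumption}

The three standard families satisfy this assumption. Indeed $\min(T,y_0)\le Z\le T$, and $\mathcal A_j\le C(1+|\log Z|)^C$ in the log-logistic and lognormal cases. The Weibull case has an additional factor $1+Z^C$.

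Define
\[
S=\frac{\partial_\sigma p}{p},\qquad B_j=\frac{\partial_\mu^jp}{p},\qquad B=(B_1,S,B_2,\dots,B_k)^\top,\qquad \Gamma(u)=\E_u[BB^\top].
\]
The \emph{information of order $k$} about $\sigma$ is
\begin{equation}\label{eq:J}
J_k(u)=\min_{g\in\R^k}\E_u\Bigl(S+\sum_{j=1}^kg_jB_j\Bigr)^2 .
\end{equation}
The classical efficient information is $\E J_1(\xi(X))$.

\begin{proposition}[Nondegeneracy]\label{pr:info}
Let Assumption~\ref{as:reg} hold. If $k=1$ or $\varphi$ is not Gaussian, the smallest eigenvalue of $\Gamma(u)$ is bounded away from zero, uniformly in $G$ and in $u$ in compact sets. If $\varphi$ is Gaussian and $k\ge2$, then $J_k\equiv0$.
\end{proposition}

\subsection{Minimax properties}

With $k_d$ as in \eqref{eq:kd}, put $J(P)=\E J_{k_d}(\xi(X))$.

\begin{theorem}[Exact minimax risk]\label{th:exact}
Let Assumptions~\ref{as:mono} and~\ref{as:reg} hold, and suppose that $\varphi$ is not Gaussian or that $d\le3$.
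\begin{enumerate}
\item[(i)] The estimators $\hat\sigma_n$ and $\hat J_n$ defined in \eqref{eq:est} satisfy, uniformly on $\cP$,
\[
\sqrt{nJ(P)}\,(\hat\sigma_n-\sigma)\xrightarrow{d}\cN,\qquad \hat J_n-J(P)\xrightarrow{\Pp}0 .
\]
\item[(ii)] For every regular $P_0$ and every loss $\Lambda$, with the infimum taken over all estimators,
\[
\lim_{n\to\infty}\ \inf_{\tilde\sigma}\ \sup_{P\in\cP_n(P_0)}\E_P\,\Lambda\bigl(\sqrt n(\tilde\sigma-\sigma)\bigr)=\E\,\Lambda\bigl(J(P_0)^{-1/2}\cN\bigr).
\]
\end{enumerate}
\end{theorem}

In particular, the Wald intervals with center $\hat\sigma_n$ and standard error $(n\hat J_n)^{-1/2}$ have asymptotically exact coverage, uniformly on $\cP$. For the Weibull law the information can be computed.

\begin{corollary}[Weibull ageing]\label{cor:weibull}
In the Weibull model, with $u=(\log\eta,1/\beta)$ and the minimum taken over polynomials,
\begin{equation}\label{eq:JW}
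\beta^{-2}J_k(u)=\min_{\deg q<k}\int_0^\infty\{\log t-q(t)\}^2e^{-t}\,\Pp\{(Y/\eta)^\beta\ge t\}\,dt .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] For every $G$, $J(P)$ equals the classical efficient information if and only if $d\le3$.
\item[(b)] Without censoring, $\beta^{-2}J_k=\psi_1(k):=\sum_{j\ge k}j^{-2}$, and
\[
\lim_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\cP:\ Y=\infty}\E_P\,\Lambda\bigl(\sqrt n\log(\tilde\beta/\beta)\bigr)=\E\,\Lambda\bigl(\psi_1(k_d)^{-1/2}\cN\bigr).
\]
\item[(c)] If $Y\le y_1<\infty$ and $e_i=(y_i/\eta)^\beta$, then $e_0\exp(-e_0)\,k^{-2}\le\beta^{-2}J_k(u)\le e_1k^{-2}$.
\end{enumerate}
\end{corollary}

It remains to treat the lognormal law for $d\ge4$, where $J(P)=0$. Set
\[
r_n=\max\bigl\{n^{-1/2},\ n^{-(3d+4)/(d+2)^2}\bigr\}.
\]
The second term is the larger one exactly when $d\ge4$.

\begin{theorem}[Lognormal law and isotonic regression]\label{th:rate}
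In (i) and (ii), let $\varphi$ be standard normal and $d\ge4$.
\begin{enumerate}
\item[(i)] For every regular $P_0$ there is a constant $C$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\sigma}\ \sup_{P\in\cP_n(P_0)}\Pp_P\Bigl(|\tilde\sigma-\sigma|\ge\frac{r_n}{C\log^8n}\Bigr)\ge\frac12 .
\]
\item[(ii)] An estimator of $\sigma$ has error $O_\Pp(r_n\log^3n)$ uniformly on $\cP$.
\item[(iii)] Let $d\ge1$ and let the data be uncensored. Suppose that the law of $W$ given $X$ is unknown, subject only to $\E[W|X]=0$, $\E[W^2|X]=1$ and a fixed bound on $\E[W^4|X]$. Then an estimator of $\sigma^2$ has error $O_\Pp(r_n)$, uniformly over these laws and over $(\mu,\sigma,f)$ as in $\cP$.
\end{enumerate}
\end{theorem}

The exponents have a common explanation. A jump of $\mu$ much higher than $a\asymp n^{-1/(d+2)}$ can be detected, and its surroundings discarded at negligible cost. Smaller jumps cannot be located, and there is room for them at spacing $a$ throughout the cube. Inside each jump lies a layer of pairwise incomparable cells of side $h$, on which $\mu$ can vary freely with amplitude $a$. These layers fill a fraction $h/a$ of the cube. They therefore imitate a frailty whose $j$th moment is of order $ha^{j-1}$. With $h\approx n^{-1/d}$, this exceeds $n^{-1/2}$ for an order $j\ge2$ exactly when $j\le k_d$. In the Gaussian case the second moment already imitates a change of $\sigma$. Only the $n^2h^d$ pairs of observations sharing a cell can tell the two apart, and solving $ha=(n^2h^d)^{-1/2}$ gives $r_n$.

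\subsection{From the two scales to estimators}\label{sec:est}

Put $a=1/\lceil n^{1/(d+2)}\rceil$ and divide $[0,1]^d$ into \emph{coarse cells} $c$ of side $a$. Let $c^\pm=c\pm a(1,\dots,1)$, and call $c$ interior if both are cells. Divide each coarse cell into \emph{fine cells} $b$ of side $h$, with $a/h$ an even integer. The order of $h$ is specified at each use.

\subsubsection{Screening}

Set aside a pilot sample of size $n_0=\lfloor n/\log n\rfloor$. Fix $0<t_1<t_2<y_0$ and let
\[
s(u)=\bigl(\bar\Phi((\log t_l-u_\mu)/u_\sigma)\bigr)_{l=1,2}.
\]
Let $\hat s_l(c)$ be the pilot frequency of $\{Z>t_l\}$ in $c$. An interior cell is \emph{kept} if
\[
\hat s_1(c^+)-\hat s_1(c^-)\le\eps:=a\log^3n .
\]
On a kept cell, $\hat u$ denotes a minimizer of $|s(u)-\hat s(c)|$ over $K$. Let $\hat\Gamma$ be the matrix $\Gamma$ computed with $G$ replaced by the empirical law of the pilot values of $Y$. Define
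\[
H(V;u)=(H_\mu,H_\sigma)^\top=u+\Pi\,\hat\Gamma(u)^{-1}B(V;u),
\]
where $\Pi$ extracts the first two coordinates. This is a one-step update based on the projected score of \cite{wl,bjw}.

\subsubsection{Removing the pilot error}

Take $k=k_d$. Averaging $H_\sigma(V;\hat u)$ gives the bias bound $\eps^{k+1}$, which is too large when $d=3$ or $d$ is even. We reduce it to $\eps^kh$ by evaluating Taylor polynomials at independent copies of a local estimator, a device used for smooth functionals in \cite{kl}.

Choose $\gamma\in(0,1/(d+2))$ such that $(1-\gamma)/d+k/(d+2)>1/2$. Let
\[
h\asymp n^{-(1-\gamma)/d},\qquad m=\lfloor n^{3\gamma/4}\rfloor,\qquad M=d+2 .
\]
Set aside an auxiliary sample of size $n_0$, and group its observations in each fine cell into batches of size $m$, in order of their indices. In a fine cell of a kept coarse cell, put
\[
\cH(V;U_1,\dots,U_M)=\sum_{j=0}^M\frac1{j!}\,\partial_u^jH(V;\hat u)[U_1-\hat u,\dots,U_j-\hat u].
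\]
Start from $U^{(0)}=\hat u$. To form $U^{(t+1)}$, compute $M$ copies of $U^{(t)}$ from disjoint sets of batches, insert them in $\cH$, and average over one further batch. Finally compute $M$ copies of $U^{(M)}$ in the same way. The number of batches used in a cell does not depend on $n$.

The remaining $n-2n_0$ observations form the main sample. For a main observation in a kept cell, let $\cH_i$ be the $\sigma$-coordinate of $\cH$ at $V_i$ and the final copies of its fine cell, and let $w_i=1/[\hat\Gamma(\hat u)^{-1}]_{22}$. With sums over these observations, define
\begin{equation}\label{eq:est}
\hat\sigma_n=\frac{\sum_iw_i\cH_i}{\sum_iw_i},\qquad \hat J_n=\frac1n\sum_iw_i .
\end{equation}
If some step lacks the observations it needs, the estimators are given arbitrary values.

\subsubsection{Screened pairs}\label{sec:pairs}

For Theorem~\ref{th:rate} we combine screening with the close-pair method of \cite{robins08,shen}. Take $h\asymp\min\{n^{-1/d},n^{-2(d+1)/(d+2)^2}\}$. In each kept fine cell containing at least two main observations, evaluate a kernel at the first two. Then average over these cells.

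For part (ii), screen as above, take $k=1$, and use the symmetrization in $(V,V')$ of
\begin{equation}\label{eq:kernel}
H_\sigma(V;\hat u)+\tfrac12\,\partial_uH_\sigma(V;\hat u)\,[H(V';\hat u)-\hat u].
\end{equation}
For part (iii), use half of the data as the pilot sample and half as the main sample. Let $\hat\Delta_c$ be the pilot mean of $\log T$ in $c^+$ minus that in $c^-$. Keep the half of the interior cells with the smallest $\hat\Delta_c$, and use the kernel $(\log T-\log T')^2/2$.

\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates the formulas above. It includes $d=37$, the total number of covariates in the fleets of \cite{wtnn}. These are limits as $n\to\infty$ with $d$ fixed. For large $d$ they should not be read as finite-sample approximations, since $n^{-1/(d+2)}$ decreases very slowly.

\begin{table}[h]
\centering
\caption{Asymptotic minimax performance with $d$ monotone covariates and no censoring.}\label{tab}
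\begin{tabular}{lcccccc}
\toprule
$d$ & $\le3$ & 4 & 5 & 10 & 14 & 37\\
\midrule
Order $k_d$ & 1 & 2 & 3 & 5 & 7 & 19\\
Weibull: minimax variance for $\log\beta$ & 0.61 & 1.55 & 2.53 & 4.52 & 6.51 & 18.50\\
Ratio to the classical bound $6/\pi^2$ & 1 & 2.6 & 4.2 & 7.4 & 10.7 & 30.4\\
Lognormal: exponent of the rate & 0.5 & 0.444 & 0.388 & 0.236 & 0.180 & 0.076\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Monotonicity and the Weibull form together determine ageing at the parametric rate in every dimension, although the scale function is learned very slowly. The distributional assumption matters here: under a lognormal or an unspecified law, the same ordering information gives a slower rate as soon as $d\ge4$.

The results also limit what can be claimed for monotone networks. When $d\ge4$, no estimator of $\beta$ satisfies the classical efficient central limit theorem uniformly over monotone scales, even near a linear $\mu_0$. For fixed $n$ the law of the sample is continuous in $\mu\in L^1$. The global bounds are therefore unchanged if $\mu$ is restricted to an $L^1$-dense subclass, such as the smooth monotone functions or a universal monotone architecture of unrestricted size. Narrower uniformly valid intervals require further assumptions on the truth.

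Several questions remain. The logarithmic gap in Theorem~\ref{th:rate} is not closed. The estimator \eqref{eq:est} splits the data heavily and is meant to establish attainability, so a practical version is needed. We have also assumed independent missions and ordered all covariates. Dependent mission histories, and continuous unordered covariates on which the shape may depend, are left for future work.

\appendix
\section{Proofs}

Fix a compact rectangle $K'\subset\R\times(0,\infty)$ containing $K$ in its interior. Each ratio $\partial^\nu p/p$ is a polynomial in derivatives of $\log p$. By Assumption~\ref{as:reg} and Fubini's theorem, we may therefore differentiate under the expectation. In particular $\E_uB(V;u)=0$, and the derivatives of $\Gamma(u)$ and of $\E_{u'}B(V;u)$ of any fixed order are bounded on $K'$, uniformly in $G$. We write $\Omega_b$ and $\Omega_c$ for the oscillation of $\mu$ on a cell.

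\subsection{Propositions \ref{pr:shape} and \ref{pr:info}}

\begin{proof}[Proof of Proposition~\ref{pr:shape}]
Since $\bar\Phi$ is strictly decreasing, the inequality in Assumption~\ref{as:mono} means that $(v-\mu(x))/\sigma(x)\ge(v-\mu(x'))/\sigma(x')$ for all $v\in\R$. This holds if and only if $\sigma(x)=\sigma(x')$ and $\mu(x)\le\mu(x')$. Finally, every $x$ is comparable with the origin.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:info}]
On $\{T<y_0\}$ there is no censoring, and
\[
B_j=(-u_\sigma)^{-j}\varphi^{(j)}(w)/\varphi(w),\qquad S=-u_\sigma^{-1}(w\varphi)'(w)/\varphi(w).
\]
The matrix $\E_u[BB^\top\1\{T<y_0\}]$ is continuous in $u$, is free of $G$, and is a lower bound for $\Gamma(u)$. Suppose it is singular. Then a nontrivial relation $g_0(w\varphi)'+\sum_{j=1}^kg_j\varphi^{(j)}=0$ holds on a half-line, hence on $\R$ by analyticity. All its terms are integrable, by Assumption~\ref{as:reg} with $Y=\infty$. The characteristic function $\hat\varphi$ thus satisfies
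\[
g_0\,t\,\hat\varphi'(t)=\sum_{j=1}^kg_j(-it)^j\,\hat\varphi(t).
\]
This forces $g_0\ne0$, so $\hat\varphi$ is the exponential of a polynomial of degree at most $k$. By Marcinkiewicz's theorem \cite{marc}, a characteristic function of this form is Gaussian or degenerate. Since $W$ has a density, it is Gaussian and $k\ge2$.

Conversely, for Gaussian $\varphi$, the function $w\varphi$ is a linear combination of $\varphi$ and $\varphi'$. This identity and its derivative express $S$ as the same combination of $B_1$ and $B_2$ on $\{\delta=0\}$ and on $\{\delta=1\}$.
\end{proof}

\subsection{Theorem \ref{th:exact}(i)}

We use the following telescoping bound. A cube divided into $L^d$ congruent cells is the union of at most $dL^{d-1}$ chains of cells in the direction $(1,\dots,1)$. Along a chain, the supremum of a nondecreasing function on one cell is at most its infimum on the next. Hence
\begin{equation}\label{eq:tele}
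\sum_b\Omega_b\le Ch^{1-d},\qquad \sum_{b\subset c}\Omega_b\le d\,(a/h)^{d-1}\Omega_c .
\end{equation}
Likewise, for a bounded nondecreasing $g$ and an interior $c$, the difference $\Delta_c(g)=\E[g(X)|X\in c^+]-\E[g(X)|X\in c^-]$ satisfies
\begin{equation}\label{eq:tele2}
\sup_cg-\inf_cg\le\Delta_c(g),\qquad \sum_c\Delta_c(g)\le Ca^{1-d}.
\end{equation}

\begin{lemma}[Screening]\label{le:screen}
With probability tending to one uniformly on $\cP$:
(a) $|\hat u-\xi(x)|\le C\eps$ at every point $x$ of every kept cell;
(b) the other cells have total volume at most $C/\log^3n$;
(c) $\hat\Gamma-\Gamma$ and its first derivatives are bounded on $K'$ by $\rho:=n^{-1/2}\log^2n$.
\end{lemma}

\begin{proof}
By Chernoff's bound, every coarse cell contains at least $a^{-2}/(C\log n)$ pilot points with probability tending to one. By Hoeffding's inequality, all $\hat s_l(c)$ are then within $a\log^2n$ of $\E[s_l(\xi(X))|X\in c]$, again with probability tending to one. Apply \eqref{eq:tele2} to $g=s_1\circ\xi$.

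On a kept cell, $\Delta_c(g)\le2\eps$. Since $\partial_\mu s_1$ is bounded below on $K$, we get $\Omega_c\le C\eps$, and so $|\hat s(c)-s(\xi(x))|\le C\eps$ on $c$. The map $s$ has a smooth inverse, obtained by applying $\bar\Phi^{-1}$ and solving two linear equations. This proves (a).

A discarded interior cell has $\Delta_c(g)\ge\eps/2$. Such cells have total volume at most $Ca/\eps$, and the noninterior cells have volume at most $Ca$. This proves (b).

Finally, $\hat\Gamma$ is an average of $n_0$ independent matrix functions with mean $\Gamma$ and uniformly bounded derivatives. Hoeffding's inequality on a grid of mesh $1/n$ proves (c).
\end{proof}

Condition from now on on a pilot sample satisfying Lemma~\ref{le:screen}. Proposition~\ref{pr:info} applies to the empirical law of $Y$, so $\hat\Gamma^{-1}$ has bounded derivatives. Put $F(u,u')=\E_{u'}H(V;u)$, and define $F^\circ$ in the same way with $\Gamma$ in place of $\hat\Gamma$.

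At $u'=u$, the derivatives $\partial_\mu,\partial_\sigma,\partial_\mu^2,\dots,\partial_\mu^k$ of $u'\mapsto\E_{u'}B(V;u)$ are the columns of $\Gamma(u)$. Hence $u'\mapsto F^\circ(u,u')-u'$ vanishes at $u$ together with these derivatives. In particular $F^\circ(u,u')-u'=O(|u-u'|^2)$, so $\partial_uF^\circ$ vanishes on the diagonal. Moreover,
\begin{equation}\label{eq:FF}
|F-F^\circ|\le C\rho|u-u'|,\qquad |\partial_u(F-F^\circ)|\le C\rho .
\end{equation}
Taylor's formula, first in $\mu$ and then in $\sigma$, gives on $K'$
\begin{equation}\label{eq:F}
\begin{aligned}
|F(u,u')-u'|&\le C\bigl\{|u_\mu-u'_\mu|^{k+1}+(|u_\sigma-u'_\sigma|+\rho)\,|u-u'|\bigr\},\\
|\partial_uF(u,u')|&\le C(|u-u'|+\rho).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exact}(i)]
For large $n$ we have $\rho\le\eps$ and $\eps^2\le1/m$. With probability tending to one, each fine cell contains at least $n^\gamma/(C\log n)$ auxiliary points, which is enough for all batches. Condition also on the fine cells to which the auxiliary points belong. The batches are then independent, and those of a cell $b$ are samples from the law of $(X,V)$ given $X\in b$.

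\emph{Step 1: one Taylor polynomial.} Fix a kept fine cell $b$, so that $\Omega_b\le C\eps$. Let $U_1,\dots,U_M$ be i.i.d.\ with mean $\bar u$, independent of $(X,V)$, and suppose that
\begin{equation}\label{eq:hyp}
|\bar u-\hat u|\le C\eps,\qquad \E|U_1-\hat u|^2\le C/m .
\end{equation}
For $x\in b$, put
\[
R(x)=\E[\cH\mid X=x,U_1,\dots,U_M]-\xi(x)=\sum_{j=0}^M\frac1{j!}\partial_u^jF(\hat u,\xi(x))[U_1-\hat u,\dots,U_j-\hat u]-\xi(x).
\]
Then
\begin{gather}
\E\bigl[|\cH-H(V;\xi(x))|^2\,\big|\,X=x\bigr]\le C/m,\qquad \E|R(x)|^2\le C/m^2,\label{eq:var}\\
\E R(x)=F(\bar u,\xi(x))-\xi(x)+O(\eps^{M+1}).\label{eq:bias}
\end{gather}
Indeed, by independence, the term of order $j\ge1$ in $\cH$ or in $R$ has second moment $O(m^{-j})$. The term of order zero in $\cH$ is within $C\eps$ of $H(V;\xi(x))$ in $L^2$. In $R$, \eqref{eq:F} shows that $F(\hat u,\xi(x))-\xi(x)=O(\eps^2)$ and that the coefficient of order one is $O(\eps)$. This proves \eqref{eq:var}. Taking expectations replaces each $U_j$ by $\bar u$ and produces the Taylor polynomial of $F(\cdot,\xi(x))$, which proves \eqref{eq:bias}.

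\emph{Step 2: the recursion.} We claim that for $0\le t\le M$, the variable $U^{(t)}$ satisfies \eqref{eq:hyp} and
\begin{equation}\label{eq:ind}
\sup_{x\in b}|\E U^{(t)}_\mu-\mu(x)|\le C(\Omega_b+\eps^{t+1}+\rho\eps),\qquad
|\E U^{(t)}_\sigma-\sigma|\le C(\eps^k\Omega_b+\eps^{t+1}+\rho\eps).
\end{equation}
For $t=0$ this is Lemma~\ref{le:screen}(a). Assume it at stage $t$, and form $R$ from copies of $U^{(t)}$. Both bounds in \eqref{eq:ind} are $O(\eps)$, so \eqref{eq:F} and \eqref{eq:bias} give
\begin{equation}\label{eq:ER}
\sup_{x\in b}|\E R(x)|\le C\bigl(\eps^k\Omega_b+\eps^{t+2}+\eps^{M+1}+\rho\eps\bigr).
\end{equation}
Given the copies, $U^{(t+1)}$ is an average of $m$ i.i.d.\ terms whose mean is the average of $\xi+R$ under the law of $X$ given $X\in b$. For $t<M$, \eqref{eq:ER} therefore yields \eqref{eq:ind} at stage $t+1$, and with it the first part of \eqref{eq:hyp}. By \eqref{eq:var}, $\E|U^{(t+1)}-\hat u|^2\le C(m^{-1}+\eps^2+m^{-2})\le C/m$. The claim follows.

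\emph{Step 3: summing over cells.} Let $w(x)$ be the bounded weight function in \eqref{eq:est}, extended by zero to discarded cells. Let $R$ now correspond to the final copies. For a main observation put $D_i=w(X_i)\{\cH_i-H_\sigma(V_i;\xi(X_i))\}$. Given the auxiliary sample, the $D_i$ are i.i.d.\ with mean $\int wR_\sigma f$, and $\E D_i^2\le C/m\to0$. Their average is thus $\int wR_\sigma f+o_\Pp(n^{-1/2})$.

The restrictions of $R$ to different fine cells are independent. By \eqref{eq:var},
\[
\operatorname{Var}\int wR_\sigma f\le Ch^d/m^2=O(n^{-1-\gamma/2}).
\]
By \eqref{eq:ER} with $t=M$, by \eqref{eq:tele} and by the choice of $\gamma$,
\[
\Bigl|\E\int wR_\sigma f\Bigr|\le C\bigl(\eps^kh+\eps^{M+1}+\rho\eps\bigr)=o(n^{-1/2}).
\]
Hence $\sum_iD_i=o_\Pp(\sqrt n)$.

Let $\Psi(V;u)$ be the minimizing combination in \eqref{eq:J}. Block inversion gives $[\Gamma^{-1}]_{22}=1/J_k$ and $[\Gamma^{-1}B]_2=\Psi/J_k$. By Lemma~\ref{le:screen}, $w-J_k\circ\xi$ tends to zero in $L^2(f)$, and the centered variable
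\[
w(X)\{H_\sigma(V;\xi(X))-\sigma\}-\Psi(V;\xi(X))
\]
has variance tending to zero. Therefore $\hat J_n=J(P)+o_\Pp(1)$ and
\[
\sqrt n(\hat\sigma_n-\sigma)=\frac1{J(P)\sqrt n}\sum_{i\ \mathrm{main}}\Psi(V_i;\xi(X_i))+o_\Pp(1).
\]
The summands are centered, with bounded third moments and with variance $J(P)$ bounded below. All estimates were uniform on $\cP$, so Lyapunov's theorem concludes the proof.
\end{proof}

\subsection{Theorem \ref{th:exact}(ii)}

Both lower bounds place noise on antichains, as in \cite{hwcs}. Here each antichain lies inside a small jump whose position is hidden. Index the fine cells of a coarse cell by $\{0,\dots,a/h-1\}^d$, and let $\lev(b)$ be the sum of the indices of $b$. There are $D\asymp a/h$ levels. If $x\preceq x'$ lie in different fine cells of one coarse cell, the level of $x'$ is strictly larger.

Let $\Xi$ be nondecreasing on each coarse cell, and let $\chi\ge0$ be Lipschitz and vanish on the boundaries of these cells. For $x\preceq x'$ in one cell,
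\begin{equation}\label{eq:mono}
\chi(x')\Xi(x')-\chi(x)\Xi(x)\ge-\|\Xi\|_\infty\operatorname{Lip}(\chi)\,|x'-x|_1 .
\end{equation}
Splitting a segment at the cell boundaries extends this to all $x\preceq x'$. Hence $\mu_0+\kappa\chi\Xi$ is nondecreasing when $\kappa\|\Xi\|_\infty\operatorname{Lip}(\chi)\le\lambda_0$.

\begin{lemma}[Products of likelihood ratios]\label{le:prod}
Let $(\mathcal F_b)$ be finitely many independent $\sigma$-fields. Let $U_b$ and $R_{b,b'}$ be centered variables in $L^2(\mathcal F_b)$ and $L^2(\mathcal F_{b'})$ respectively, with $\sum_{b'\ne b}\|R_{b,b'}\|_2^2\le\vartheta\le1$ for all $b$. Then
\[
\Bigl\|\sum_bU_b\Bigl\{\prod_{b'\ne b}(1+R_{b,b'})-1\Bigr\}\Bigr\|_2^2\le5\vartheta\sum_b\|U_b\|_2^2 .
\]
\end{lemma}

\begin{proof}
Expand into terms $U_b\prod_{b'\in I}R_{b,b'}$ with $I\neq\emptyset$ and $b\notin I$. Terms with different sets $I\cup\{b\}$ are orthogonal, and at most $j+1$ terms share a set of size $j+1$. The left side is thus at most $\sum_b\|U_b\|_2^2\sum_{j\ge1}(j+1)\vartheta^j/j!$. The last series is at most $(2e-1)\vartheta$.
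\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}(ii)]
The upper bound follows from part (i) and the continuity of $J_k$. For the lower bound we use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vw}, in the following form. Suppose that laws $P_{n,t}$, $t\in\R$, satisfy under $P_{n,0}$
\begin{equation}\label{eq:lan}
\log\frac{dP_{n,t}}{dP_{n,0}}=t\Delta_n-\tfrac12t^2I+o_\Pp(1),\qquad \Delta_n\xrightarrow{d}\sqrt I\,\cN,\qquad I>0,
\end{equation}
and that $\sqrt n\{\theta_n(t)-\theta_n(0)\}\to\dot\theta t$. Then every estimator sequence satisfies
\[
\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\E_{n,t}\Lambda\bigl(\sqrt n(\tilde\theta-\theta_n(t))\bigr)\ge\E\Lambda(\dot\theta I^{-1/2}\cN).
\]
Let $k=k_d$, fix Lipschitz functions $g_1,\dots,g_k$ on the cube, and put
\[
I=\E_{P_0}\Bigl\{S+\sum_jg_j(X)B_j\Bigr\}^2 ,
\]
with the scores evaluated at $\xi_0(X)$. The minimizer in \eqref{eq:J} is bounded on $K$, and Lipschitz functions are dense in $L^2(f)$. So the infimum of $I$ over such $g_j$ is $J(P_0)$. It suffices to obtain \eqref{eq:lan} for laws $P_{n,t}$ that are, up to $o(1)$ in total variation, mixtures over elements of $\cP_n(P_0)$ with $\sigma=\sigma_0+\tau$, where $\tau=t/\sqrt n$.

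For $d\le3$, the path $(\mu_0+\tau g_1,\sigma_0+\tau)$ has this property, since it is a smooth parametric model with continuous Fisher information \cite[Lemma 7.6 and Theorem 7.2]{vdv}. Let now $d\ge4$. Then $1/d+(k-1)/(d+2)<1/2$, so we can fix $\gamma>0$ with
\begin{equation}\label{eq:gam}
\frac{1+\gamma}d+\frac{k-1}{d+2}+k\gamma<\frac12 .
\end{equation}

\emph{Step 1: the prior.} Take $h\asymp n^{-(1+\gamma)/d}$ and $\kappa=an^{-\gamma}$. By \eqref{eq:gam}, $\tau=o(\kappa)$. Let $\chi(x)$ be the minimum of $1$ and $a^{-1}\log n$ times the distance from $x$ to the boundary of its coarse cell. Write $\E_\zeta$ for the average over $\zeta$ uniform on $[-1,1]$. Choose polynomials $q_1,\dots,q_k$ with $\E_\zeta[q_j(\zeta)\zeta^i]=\1\{i=j\}$ for $0\le i\le k$. With $x_b$ the center of $b$, set
\[
Q_b(\zeta)=\sum_{j=1}^kg_j(x_b)\,j!\,\kappa^{-j}q_j(\zeta).
\]
By \eqref{eq:gam}, $|\tau|D\kappa^{-k}\to0$. Hence, for large $n$, $1+\tau DQ_b$ is a probability density with respect to the uniform law.

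Independently in each coarse cell, draw a level $\ell$ uniformly. Let $\Xi=-1$ on the fine cells below level $\ell$ and $\Xi=1$ on those above. On each fine cell $b$ of level $\ell$, let $\Xi$ take an independent value with density $1+\tau DQ_b$. Put $\mu=\mu_0+\kappa\chi\Xi$ and $\sigma=\sigma_0+\tau$. By \eqref{eq:mono}, this prior is carried by $\cP_n(P_0)$ for large $n$.

\emph{Step 2: truncation and conditioning.} Replace $p(V;u)$ by
\[
p_n(V;u)=p(V;u)\,\1\{\mathcal A_{k+2}(V)\le1/\kappa\}/z_n(u),
\]
where $z_n(u)$ is the normalizing constant. By Assumption~\ref{as:reg} and the Cauchy--Schwarz inequality, $1-z_n$ and its derivatives are smaller than any power of $n^{-1}$. The laws of the sample thus change by $o(1)$ in total variation. Let $P_{n,t}$ be the resulting mixtures.

Let $\varsigma_i$ be the value of $S+\sum_jg_j(X_i)B_j$ at $(V_i;\xi_0(X_i))$, computed with $p_n$. Condition on the covariates. Let $\E_*$ and $\|\cdot\|_q$ refer to independent records $V_i$ with densities $p_n(\cdot;\xi_0(X_i))$. With probability tending to one, the covariates have the following properties.
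\begin{itemize}
\item Each coarse cell contains $N_c\le Ca^{-2}$ points, so that $N_c\kappa^2\le Cn^{-2\gamma}$.
\item Each fine cell contains at most $j_0$ points, where $j_0$ is fixed with $h^{-d}(nh^d)^{j_0+1}\to0$.
\item All but $o(n)$ points are \emph{good}, meaning alone in their fine cell and such that $\chi(X_i)=1$.
\item $n^{-1}\sum_i\E_*\varsigma_i^2=I+o(1)$.
\end{itemize}
These follow, in order, from Chernoff's bound, a union bound, Markov's inequality and the law of large numbers.

For $|\tau|,|v|\le\kappa$, put
\[
\ell_i(\tau,v)=\frac{p_n(V_i;\mu_0(X_i)+\chi(X_i)v,\ \sigma_0+\tau)}{p_n(V_i;\xi_0(X_i))},\qquad F_b(\tau,v)=\prod_{X_i\in b}\ell_i(\tau,v).
\]
By truncation, $\ell_i\le C$, and its derivatives up to order $k+2$ are bounded by $C\mathcal A_{k+2}(V_i)^{k+2}$. Also $\E_*\ell_i=1$ and $\|\ell_i-1\|_q\le C_q\kappa$. The likelihood of a coarse cell is
\[
L_c(\tau)=\frac1D\sum_\ell\prod_{b\subset c}L_b^{\sgn(\lev(b)-\ell)},\qquad
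L_b^{\pm1}=F_b(\tau,\pm\kappa),\qquad L_b^0=\E_\zeta\bigl[F_b(\tau,\kappa\zeta)(1+\tau DQ_b(\zeta))\bigr],
\]
where the superscripts are labels.

For even $q$ we have $\E_*\ell_i^q\le1+C_q\kappa^2$. For fixed $\Xi$, the partial products of the $\ell_i$ in $c$ therefore form a martingale bounded in $L^q$. Burkholder's inequality, followed by averaging over $\Xi$, gives
\begin{equation}\label{eq:Lq}
\|L_c(\tau)-1\|_q\le C_q\kappa\sqrt{N_c}\le C_qn^{-\gamma}.
\end{equation}

\emph{Step 3: the score of the mixture.} Put $S_c=\sum_{X_i\in c}\varsigma_i$. We show that, uniformly for $\sqrt n\,\tau$ in bounded sets,
\begin{equation}\label{eq:score}
\sum_c\|L_c'(\tau)-S_c\|_2^2=o(n).
\end{equation}
When the prior density is differentiated, its factor $D$ cancels the probability $1/D$ of the level. Thus
\[
L_c'(\tau)=\E_\Xi\Bigl[\sum_{X_i\in c}\partial_\tau\ell_i\prod_{i'\ne i}\ell_{i'}\Bigr]+\sum_{b\subset c}U_b\prod_{b'\ne b}L_{b'}^{\sgn(\lev(b')-\lev(b))},\qquad U_b=\E_\zeta[F_b(\tau,\kappa\zeta)Q_b(\zeta)].
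\]
Here products are taken within $c$, and in the first term $\ell_i=\ell_i(\tau,\kappa\Xi(X_i))$.

The variables $\partial_\tau\ell_i$ and $U_b$ are centered under $\E_*$, and $U_b=0$ for empty cells. Taylor's formula and the definition of the $q_j$ give
\[
\Bigl\|U_b-\sum_jg_j(x_b)\,\partial_v^jF_b(\tau,0)\Bigr\|_2\le C\kappa .
\]
Hence $\|U_b\|_2\le C$. If $b$ contains a good point $X_i$, then $U_b$ is within $o(1)$ of $\sum_jg_j(X_i)B_j$ in $L^2$. Also, $\partial_\tau\ell_i$ is within $C\kappa$ of $S$.

Each factor $L_b^{-1},L_b^0,L_b^{+1}$ has mean one, is within $C\kappa$ of one in $L^2$, and equals one for empty cells. Apply Lemma~\ref{le:prod} with $\vartheta=Cn^{-2\gamma}$ to the first sum for fixed $\Xi$, and to the second sum. Replacing all the products by $1$ costs at most $Cn^{-2\gamma}N_c$ in squared norm. What remains differs from $S_c$ by sums of independent centered terms. Their squared norms add up to $o(N_c)$ plus at most $C$ times the number of points of $c$ that are not good. Summing over $c$ proves \eqref{eq:score}.

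\emph{Step 4: local asymptotic normality.} Given the covariates, the coarse cells are independent under $P_{n,0}$. Write $\E_0$ for this conditional expectation, and set
\[
W_c=2\bigl\{\sqrt{L_c(\tau)/L_c(0)}-1\bigr\},\qquad T_c=\tau(S_c-\E_0S_c).
\]
Then
\[
\E_0(W_c-\tau S_c)^2=\bigl\|2\sqrt{L_c(\tau)}-2\sqrt{L_c(0)}-\tau S_c\sqrt{L_c(0)}\bigr\|_2^2 .
\]
Note that $\|S_c\|_q\le C_q\sqrt{N_c}$. By \eqref{eq:Lq}, both $L_c(\tau)$ and $L_c(0)$ are within $n^{-\gamma/2}$ of one, except on an event whose probability is smaller than any power of $n^{-1}$. By the Cauchy--Schwarz inequality, these events contribute $o(1)$ in total. Off the event, the contribution of $c$ is at most
\[
C\|L_c(\tau)-L_c(0)-\tau S_c\|_2^2+Cn^{-\gamma}\tau^2N_c .
\]
These terms sum to $o(1)$, as one sees by integrating \eqref{eq:score} in $\tau$. Moreover, \eqref{eq:Lq} gives
\[
|\E_0S_c|\le Cn^{-\gamma}\sqrt{N_c},\qquad |\E_0S_c^2-\E_*S_c^2|\le Cn^{-\gamma}N_c,\qquad \E_0S_c^4\le CN_c^2 .
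\]
Since $\max_cN_c=o(n)$, we obtain
\[
\sum_c\E_0(W_c-T_c)^2\to0,\qquad \sum_c\E_0T_c^2\to t^2I,\qquad \sum_c\E_0T_c^4\to0 .
\]
Together with the identity $\E_0W_c=-\E_0W_c^2/4$, these limits imply
\[
\sum_cW_c=\sum_cT_c-\tfrac14t^2I+o_\Pp(1),\qquad \sum_cW_c^2=t^2I+o_\Pp(1),\qquad \max_c|W_c|=o_\Pp(1).
\]
The log-likelihood ratio $2\sum_c\log(1+W_c/2)$ is therefore $\sum_cT_c-t^2I/2+o_\Pp(1)$. By Lyapunov's theorem, $\Delta_n=n^{-1/2}\sum_c(S_c-\E_0S_c)$ tends to $\sqrt I\,\cN$. The limit does not depend on the covariates, so \eqref{eq:lan} also holds unconditionally.
\end{proof}

\subsection{Corollary \ref{cor:weibull}}

\begin{proof}
Let $\cE=(Z/\eta)^\beta$, a censored unit exponential variable, and put $\mathcal M(q)=\delta q(\cE)-\int_0^{\cE}q$. The isometry for counting-process martingales gives
\[
\E_u\mathcal M(q)^2=\int_0^\infty q(t)^2e^{-t}\,\Pp\{(Y/\eta)^\beta\ge t\}\,dt .
\]
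Direct differentiation gives $S=-\beta\mathcal M(1+\log)$. A change of $\mu$ amounts to a change of the rate $\lambda$ in the likelihood $\lambda^\delta e^{-\lambda\cE}$. At $\lambda=1$, the $j$th derivative of this likelihood divided by its value is $\mathcal M(j(-t)^{j-1})$. So $B_1,\dots,B_k$ span $\{\mathcal M(q):\deg q<k\}$, which proves \eqref{eq:JW}.

(a) Under the normalized weight in \eqref{eq:JW}, the strictly increasing functions $t$ and $\log t$ have positive covariance. Hence $J_k\le J_2<J_1$ for $k\ge2$.

(b) In the orthonormal Laguerre basis of $L^2(e^{-t}dt)$, the coefficient of $\log t$ of index $j\ge1$ is $-1/j$. This gives $\psi_1(k)$. The upper bound on the risk follows from Theorem~\ref{th:exact}(i) and the delta method. The lower bound follows from the preceding proof with $\theta_n(t)=-\log(\sigma_0+t/\sqrt n)$.

(c) In the orthonormal Legendre basis of $L^2[0,1]$, the squared coefficient of $\log t$ of index $j\ge1$ is $(2j+1)/\{j(j+1)\}^2=j^{-2}-(j+1)^{-2}$. By scaling, $\min_{\deg q<k}\int_0^v(\log t-q)^2dt=v/k^2$. The weight in \eqref{eq:JW} lies between $\exp(-e_0)\1_{[0,e_0]}$ and $\1_{[0,e_1]}$.
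\end{proof}

\subsection{Theorem \ref{th:rate}}

Take $h$ as in Section~\ref{sec:pairs}. Then $nh^d\le C$, $(n^2h^d)^{-1/2}\asymp r_n$ and $ah\le Cr_n$, with $ah\asymp r_n$ when $d\ge4$.

The preceding prior does not suffice for part (i). At separations much larger than $n^{-1/2}$, the correlation between the noise in a layer and the jump that carries it can be detected. We remove this correlation by applying the moment-matching duality of \cite{lns} to the jump measure of a compound Poisson field.

\begin{proof}[Proof of Theorem~\ref{th:rate}(i)]
Censored data can be simulated from uncensored data, so we may assume $Y=\infty$.

\emph{Step 1: two jump laws.} Let $M=\lceil\log n\rceil$. On polynomials of degree at most $M$ on $[0,1]^2$, with the supremum norm, consider the functional
\[
q\mapsto(\partial_s-\partial_t)^2q(0,0).
\]
Markov's inequality, $\|q'\|_\infty\le2M^2\|q\|_\infty$ on $[0,1]$, shows that its norm is at most $16M^4$. By the Hahn--Banach and Riesz theorems it is represented by a signed measure of that total variation or less. This measure has total mass zero. It can thus be written $\lambda(\nu_1-\nu_0)$, with probability measures $\nu_0,\nu_1$ and $\lambda\le8M^4$. Testing on $(s-t)^2$ gives $\lambda\ge8$.

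\emph{Step 2: two monotone fields.} For $\theta\in\{0,1\}$, define a random \emph{step} on a coarse cell as follows. Draw a uniform level $\ell$ and a pair $(s,t)\sim\nu_\theta$. The step equals $0$ below level $\ell$ and $s+t$ above. On each fine cell of level $\ell$ it equals $s$ or $t$, according to independent fair coins. It is nondecreasing, and its value on $b$ is
\[
\frac{s+t}2\bigl\{1+\sgn(\lev(b)-\ell)\bigr\}+\frac{s-t}2\,\epsilon_b\1\{\lev(b)=\ell\},
\]
with independent random signs $\epsilon_b$. Let $\Xi^\theta$ be the sum of a Poisson$(1)$ number of independent steps.

A joint cumulant of order $j$ of the values of $\Xi^\theta$ equals the corresponding joint moment of one step. This moment is $\int q\,d\nu_\theta$ for a homogeneous polynomial $q$ of degree $j$ that does not depend on $\theta$. For $j\le M$ with $j\ne2$, the cumulants of $\Xi^0$ and $\Xi^1$ therefore agree. For $j=2$ and cells $b,b'$, the polynomial is a multiple of $(s+t)^2$ plus $(s-t)^2\1\{b=b'\}/(4D)$. So the covariances differ by $2\,\1\{b=b'\}/(\lambda D)$. With independent standard normal variables $\cN_b$, it follows that
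\begin{equation}\label{eq:match}
\bigl(\Xi^1(b)\bigr)_b\quad\text{and}\quad\Bigl(\Xi^0(b)+\sqrt{2/(\lambda D)}\ \cN_b\Bigr)_b
\end{equation}
have the same joint moments up to order $M$.

\emph{Step 3: the priors.} For $e\in\{0,1\}^d$, shift the infinite coarse grid by $ae/2$. All $2^d$ grids share the same fine cells. The functions
\[
\chi_e(x)=\prod_{l=1}^d\bigl|\sin\{\pi(x_l/a-e_l/2)\}\bigr|
\]
vanish on the cell boundaries of grid $e$, are $(C/a)$-Lipschitz, and satisfy $\sum_e\chi_e^2=1$. Draw independent copies of $\Xi^\theta$ in all the cells, of all the grids, that meet $[0,1]^d$. With $\kappa=a/\log^2n$, put
\[
\mu^\theta=\mu_0+\kappa\sum_e\chi_e\Xi_e^\theta,\qquad v=\frac{2\kappa^2}{\lambda D}\asymp\frac{r_n}{\lambda\log^4n}.
\]
Under hypothesis $1$ take $(\mu,\sigma^2)=(\mu^1,\sigma_0^2)$. Under hypothesis $0$ take $(\mu,\sigma^2)=(\mu^0,\sigma_0^2+v)$.

With probability tending to one, no cell receives more than $\log n$ steps. By \eqref{eq:mono}, applied to each grid, the parameters then belong to $\cP_n(P_0)$. Conditioning the priors on this event changes the laws by $o(1)$. The two values of $\sigma$ differ by at least $r_n/(C\log^8n)$. By the two-point testing bound, it remains to show that the two unconditioned mixtures are at total variation distance $o(1)$.

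\emph{Step 4: exchanging the fields.} Condition on the covariates. With probability tending to one, every cell of every grid contains $N\le Ca^{-2}$ of them. Let $\phi$ be the density of $N(0,\sigma_0^2I_N)$. Its $j$th derivative in a unit direction is $\pm\sigma_0^{-j}\phi$ times a Hermite polynomial, and so has $L^1$ norm at most $\sigma_0^{-j}\sqrt{j!}$. By Taylor's formula in $L^1$, if random vectors $U,U'$ have equal moments up to order $M$, then
\[
\|\E\phi(\cdot-U)-\E\phi(\cdot-U')\|_1\le\frac{\E|U|^{M+1}+\E|U'|^{M+1}}{\sigma_0^{M+1}\sqrt{(M+1)!}} .
\]
Apply this to the two fields \eqref{eq:match} in one cell, multiplied by $\kappa\chi_e$ and evaluated at the covariates. Each value of either field has $L^{M+1}$ norm at most $CM$. By Minkowski's inequality, the right side is at most
\[
2\bigl(C\kappa\sqrt{NM}\bigr)^{M+1}\le2\bigl(C\log^{-3/2}n\bigr)^{M+1},
\]
which is smaller than any power of $n^{-1}$.

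Adding the independent fields of the other cells and grids cannot increase total variation. We may thus exchange the fields in the $O(a^{-d})$ cells one at a time. Up to $o(1)$, the vector $(\log T_i)_i$ under hypothesis $1$ then has the law of $(\mu^0(X_i))_i$ plus an independent centered Gaussian vector with covariance $(\sigma_0^2+v)I_n+\Sigma$. Here $\Sigma_{ii}=0$, because $\sum_e\chi_e^2=1$. Off the diagonal, $|\Sigma_{ij}|\le v$, and $\Sigma_{ij}=0$ unless $X_i$ and $X_j$ share a fine cell.

\emph{Step 5: close pairs.} Hypothesis $0$ has the same description with $\Sigma=0$. Both covariance matrices dominate $\sigma_0^2I_n$. The formula for the Gaussian Kullback--Leibler divergence and Pinsker's inequality therefore bound the remaining distance by $C\|\Sigma\|_F$. Finally,
\[
\E\|\Sigma\|_F^2\le Av^2n^2h^d\le C/\log^8n\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}(ii) and (iii)]
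Condition on the pilot sample, assumed in (ii) to satisfy Lemma~\ref{le:screen}. For large $n$ the kept region has volume at least $1/3$. Each fine cell contains at least two main points with probability of order $(nh^d)^2$. These events are negatively correlated, because multinomial counts are negatively associated. By Chebyshev's inequality, the number of pairs is of order $n^2h^d\asymp r_n^{-2}$ with probability tending to one.

Given the covariates, the kernel values are independent with bounded variances. The stochastic error is thus $O_\Pp(r_n)$. We check below that the conditional bias of the kernel in a cell $b$ is at most $C\Omega_b^2+o(r_n)$. By Markov's inequality, the average bias is then $O_\Pp(\mathcal B)+o(r_n)$, where
\[
\mathcal B=h^d\sum_{b\text{ kept}}\Omega_b^2 .
\]

\emph{Part (ii).} Let $e=\xi(X)-\hat u$ and $e'=\xi(X')-\hat u$, both $O(\eps)$. Let $\mathsf Q$ be the Hessian of $F^\circ_\sigma(\hat u,\cdot)$ at $\hat u$. The smooth function $F^\circ(u,u')-u'$ vanishes to second order on the diagonal. Therefore
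\begin{gather*}
F^\circ_\sigma(\hat u,\hat u+e)=\sigma+\tfrac12e^\top\mathsf Qe+O(\eps^3),\qquad \partial_uF^\circ_\sigma(\hat u,\hat u+e)=-e^\top\mathsf Q+O(\eps^2),\\
F^\circ(\hat u,\hat u+e')-\hat u=e'+O(\eps^2).
\end{gather*}
By \eqref{eq:FF}, the symmetrized kernel \eqref{eq:kernel} has conditional mean
\[
\sigma+\tfrac14(e-e')^\top\mathsf Q(e-e')+O(\eps^3+\rho\eps).
\]
Here $|e-e'|\le\Omega_b$. Also $\eps^3+\rho\eps=o(r_n)$, since $3(d+2)>3d+4$. Finally, \eqref{eq:tele} gives $\mathcal B\le C\eps h\le Cr_n\log^3n$.

\emph{Part (iii).} The kernel has conditional mean $\sigma^2+\{\mu(X)-\mu(X')\}^2/2$, as required. By \eqref{eq:tele},
\[
\mathcal B\le d\,h\,a^{d-1}\sum_{c\text{ kept}}\Omega_c^2 .
\]
With probability tending to one, each coarse cell contains at least $a^{-2}/C$ pilot points. Given the cell memberships, $\hat\Delta_c$ has mean $\Delta_c=\Delta_c(\mu)\ge\Omega_c$ and variance at most $Ca^2$. By \eqref{eq:tele2}, the average of $\E|\hat\Delta_c|$ over the interior cells is at most $Ca$. For $z\ge1$, Markov's inequality then shows that all kept cells have $\hat\Delta_c\le za$, with probability at least $1-C/z$. For such cells, $\Omega_c\le za+|\hat\Delta_c-\Delta_c|$. Hence $\sum_{c\text{ kept}}\Omega_c^2=O_\Pp(a^{2-d})$, and $\mathcal B=O_\Pp(ah)=O_\Pp(r_n)$.
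\end{proof}

\end{document}
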